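# The Sample Complexity of α-Loss in the Logistic Model: Slow Rates, Regularization, and Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sypherd *et al.* showed that, in a well-specified logistic model, empirical minimizers of α-loss attain the Bayes error asymptotically. We determine how far this guarantee can be strengthened. For every $\alpha\in(0,1)$, the worst-case excess error from $n$ samples in dimension $d\ge2$ is of order exactly $(d/n)^{\alpha/2}$. The exponential loss ($\alpha=1/2$) therefore needs $\Theta(d/\epsilon^4)$ samples to reach excess error $\epsilon$, whereas $\tilde O(d/\epsilon^2)$ suffice for log-loss. We also obtain matching bounds under every Tsybakov margin condition, together with a polynomial dependence on the failure probability. The lower bound holds simultaneously for every radius, every monotone penalty, and every stopping time of gradient flow or boosting. As an application, we give a model with a minority class of mass about $\pi$ in which log-loss reaches 99% recall from $\tilde O(d/\pi)$ samples, while α-loss can have recall below 1% with order $d/\pi^{1/\alpha}$ samples.

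## I. Introduction

The α-loss family studied by Sypherd *et al.* [1] contains the exponential loss ($\alpha=1/2$), log-loss ($\alpha=1$), and the sigmoid loss ($\alpha=\infty$). Its statistical theory culminates in [1, Theorem 6]: if the logistic model contains a global minimizer of the α-risk, then empirical minimization is asymptotically optimal for the 0-1 loss. This statement does not distinguish between values of α. The generalization bound behind it [1, Theorem 5] does, since for $\alpha<1$ its constants grow exponentially with the radius of the parameter space. Sypherd *et al.* remark that a margin condition could give faster rates, and they leave optimal rates aside. On the basis of experiments, they recommend $\alpha<1$ for imbalanced classes.

One might expect the exponential constants to be an artifact of the analysis. When the model is well specified, all finite values of α produce the same population classifier, and for $\alpha\le1$ the objective is smooth and convex. We show that the cost is real: *the worst-case rate of α-loss for $\alpha<1$ is the parametric rate raised to the power α.* Regularization does not improve this rate, and the errors can fall almost entirely on the minority class.

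### A. Related Work

Zhang [2] and Bartlett *et al.* [3] convert bounds on a surrogate risk into bounds on classification error. For α-loss with $\alpha<1$, the resulting guarantees inherit the exponential dependence on the radius. The closest result without a norm restriction is due to Telgarsky *et al.* [4]. For finite-dimensional linear classes and a family of losses that includes the exponential and logistic losses, they obtain a rate of order $\sqrt{\log n/n}$ with distribution-dependent constants. Our results show that these constants cannot be uniform for the exponential loss, even over well-specified models in the plane. The uniform rate there is $n^{-1/4}$.

Long and Servedio [5] proved that label noise can defeat convex potential boosters, and their example is revisited for α-loss in [6]. That failure occurs in a misspecified model, persists with infinite data, and affects log-loss too. Ours is a finite-sample effect in a correct model. Owen [7] and Glasserman and Li [8] study infinite imbalance, the latter also for losses with exponential tails. They identify limiting coefficients with the minority sample held fixed, rather than a worst-case sample complexity.

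Our exponent has a counterpart in regression. Han and Wellner [9] found the barrier $n^{-1/2+1/(2q)}$ for nonparametric least squares with independent errors having $q$ moments. Setting $q=1/(1-\alpha)$ gives $n^{-\alpha/2}$. Their theorems do not apply here, because our data are bounded and the heavy tail is created by the loss and depends on the features.

For log-loss, norm-free analysis goes back to likelihood-ratio inequalities [10], and Chardon *et al.* [11] recently determined the worst-case size of the log-likelihood ratio. Our comparison bound for $\alpha\ge1$ follows the classical argument, in the form given by the central condition [12]. Our upper bound for $\alpha<1$ uses standard localization tools [13]–[16].

### B. Contributions

- We prove a lower bound of order $(d/n)^{\alpha\gamma}$ on the excess error, where $\gamma\in[1/2,1]$ is the usual margin exponent. One event of probability 0.99 defeats all radii, monotone penalties and stopping times (Theorem 1).
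- We prove a matching upper bound with no dependence on the radius and no logarithmic factors (Theorem 2). The two bounds also match in the failure probability whenever its contribution is at most $(\log n)^{-2}$.
- We determine the exponential rate at which the constant in a parametric bound must grow with the largest margin (Corollary 1).
- We show that the worst-case cost of learning a minority class of mass $\pi$ with $\alpha<1$ is $\Theta(d/\pi^{1/\alpha})$ samples (Corollary 2).

All proofs appear in the Appendix.

## II. α-Loss in the Well-Specified Logistic Model

Let $\sigma(z)=1/(1+e^{-z})$. For $\alpha\in(0,\infty)$, the margin-based α-loss is
$$\tilde l^\alpha(z)=\frac{\alpha}{\alpha-1}\left(1-\sigma(z)^{1-1/\alpha}\right),\qquad \tilde l^1(z)=-\log\sigma(z).$$
Let $S_n$ consist of $n$ independent copies of $(X,Y)\in[0,1]^d\times\{-1,+1\}$, and let $\eta(x)=\mathbb P[Y=1\mid X=x]$. The empirical α-risk and the excess error are
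$$\hat R_\alpha(\theta)=\frac1n\sum_{i=1}^n\tilde l^\alpha(Y_i\langle\theta,X_i\rangle),\qquad \mathcal E(\theta)=\mathbb P[\operatorname{sign}\langle\theta,X\rangle\ne Y]-R^*,$$
where $R^*$ is the Bayes error and $\operatorname{sign}(0)=+1$. Throughout, $c$, $C$ and the constants hidden in $\lesssim,\gtrsim,\asymp$ are positive and depend only on α.

**Definition 1.** For $\kappa\in[0,\infty]$, let $\mathcal P_d(\kappa)$ be the set of distributions such that $\eta(x)=\sigma(\langle w,x\rangle)$ for some $w\in\mathbb R^d$ and
$$\mathbb P\big[|2\eta(X)-1|<t\big]\le(4t)^\kappa\qquad\text{for }0<t<1/4.$$
Write $\gamma=(1+\kappa)/(2+\kappa)$, with $\gamma=1$ when $\kappa=\infty$.

This is the margin condition of Tsybakov [17]. It is vacuous for $\kappa=0$, and it means $|2\eta(X)-1|\ge1/4$ almost surely for $\kappa=\infty$.

Let $u(x)=\langle w,x\rangle$ be the true logit. The conditional α-risk has the unique minimizer $\alpha\sigma^{-1}(\eta)$ [1, Theorem 1]. Hence, for finite α, the assumption of [1, Theorem 6] says exactly that the distribution lies in $\mathcal P_d(0)$ with $\theta^*:=\alpha w$ in the parameter ball $\mathbb B_d(r)$. Every empirical minimizer over that ball then satisfies
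$$\hat R_\alpha(\theta)\le\hat R_\alpha(\theta^*).\tag{1}$$

We work in logit units. Put $v=\theta/\alpha$, $\phi(z)=\tilde l^\alpha(\alpha z)$, $\psi=-\phi'$ and $\omega(z)=\psi(z)+\psi(-z)$.

**Lemma 1.** *For every $\alpha\in(0,\infty)$,*
$$\psi(z)=\alpha\,\big(2\cosh(\alpha z/2)\big)^{1/\alpha-2}e^{-z/2},\qquad\text{so that}\quad\psi(-z)=e^z\psi(z).$$
*If $\alpha<1$, then $\phi$ is convex and, for $z\ge0$,*
$$\phi(z)\asymp\psi(z)\asymp e^{-\alpha z},\qquad\phi(-z)\asymp\psi(-z)\asymp e^{(1-\alpha)z}.$$

Lemma 1 suggests where the exponent comes from. At logit $\log(n/d)$, about $d$ of $n$ examples carry the unlikely label, and each has weight $(n/d)^{1-\alpha}$. Together they contribute $(d/n)^\alpha$ to the empirical risk. There is only about one of them per coordinate, so their effect does not average out.

## III. A Lower Bound for Regularized α-Loss

A lower bound for a single estimator would leave open the possibility of tuning it better. We therefore treat a large set of outputs at once.

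**Definition 2.** Let $\Theta_\alpha(S_n)$ be the set of $\theta\in\mathbb R^d$ for which at least one of the following holds.

1. The point θ minimizes $\hat R_\alpha+\Omega$ for some $\Omega:\mathbb R^d\to[0,\infty]$ with $\Omega(0)<\infty$ that is monotone, meaning that $\Omega(\theta')\le\Omega(\theta'')$ whenever $|\theta'_j|\le|\theta''_j|$ for all $j$.
2. The point θ lies on a continuous, piecewise $C^1$ curve that starts at $0$ and satisfies $\dot\theta_j\,\partial_j\hat R_\alpha(\theta)\le0$ for all $j$.

The first case covers balls of every radius and ridge or lasso penalties of every strength. The second covers gradient flow and, for $\alpha\le1$, coordinate descent with exact or shortened line search. The latter is boosting with the $d$ features as base hypotheses. The penalty and the stopping time may depend on the sample and on the true distribution.

For $\delta\in(0,1)$, define
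$$\Delta=\left(\frac dn\right)^\alpha+\frac1{n^\alpha\,\delta^{1-\alpha}}.\tag{2}$$

**Theorem 1.** *Let $\alpha\in(0,1)$, $\kappa\in[0,\infty]$, $d\ge2$ and $n\ge Cd$.*

*(a) There is a distribution in $\mathcal P_d(\kappa)$ with $\|w\|\le C\sqrt d\log(n/d)$ such that, with probability at least $0.99$,*
$$\inf_{\theta\in\Theta_\alpha(S_n)}\mathcal E(\theta)\ge c\,(d/n)^{\alpha\gamma}.$$

*(b) If $\delta\le1/2$ and $n^{-\alpha}\delta^{\alpha-1}\le(\log n)^{-2}$, there is a distribution in $\mathcal P_d(\kappa)$ such that, with probability greater than δ,*
$$\inf_{\theta\in\Theta_\alpha(S_n)}\mathcal E(\theta)\ge c\,\Delta^\gamma.$$

For $d=2$, the distribution in (a) has three feature vectors and a true parameter of norm $O(\log n)$. Unlikely labels at the first vector hold down the first coefficient. The examples at the second vector compensate by raising the second coefficient, which then has the wrong sign at the third.

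**Remark 1.** Breaking ties with a fair coin changes the constant in Theorem 1 by at most a factor of two. For minimizers over Euclidean balls of positive radius, none of the errors counted in the proof is a tie.

We next show that empirical minimization never does worse than this.

## IV. Matching Upper Bounds

**Theorem 2.** *Let $\alpha\in(0,1)$, $\kappa\in[0,\infty]$, $n\ge d\ge1$ and $\delta\in(0,1)$. For every distribution in $\mathcal P_d(\kappa)$, with probability at least $1-\delta$, every $\theta\in\mathbb R^d$ satisfying (1) has*
$$\mathcal E(\theta)\le C\Delta^\gamma.$$

Both theorems apply to the estimator of [1, Theorem 6]. Thus, at fixed confidence and for small $\epsilon$, the sample size beyond which it guarantees excess error $\epsilon$ is
$$\Theta\big(d\,\epsilon^{-1/(\alpha\gamma)}\big).$$
The following bound shows that the power α is specific to the range $\alpha<1$.

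**Proposition 1.** *For $\alpha\in[1,\infty)$, Theorem 2 holds with Δ replaced by $(d\log(en/d)+\log(1/\delta))/n$.*

The table summarizes the sample complexities at fixed confidence.

| Loss | No margin condition | $\kappa=\infty$ |
|---|---|---|
| $0<\alpha<1$ | $\Theta(d/\epsilon^{2/\alpha})$ | $\Theta(d/\epsilon^{1/\alpha})$ |
| Exponential loss | $\Theta(d/\epsilon^{4})$ | $\Theta(d/\epsilon^{2})$ |
| $1\le\alpha<\infty$ | $O(d\log(1/\epsilon)/\epsilon^2)$ | $O(d\log(1/\epsilon)/\epsilon)$ |

**Remark 2.** The minimum conditional risk $C^*_\alpha(\eta)=\frac\alpha{\alpha-1}\big(1-(\eta^\alpha+(1-\eta)^\alpha)^{1/\alpha}\big)$ is a transform of the Arimoto entropy [1, Corollary 1]. For $\alpha<1$ it is of order $\eta^\alpha$ near zero. At fixed confidence, the rate is therefore $C^*_\alpha(d/n)^\gamma$.

A nearly parametric rate returns if the constant may depend on the largest margin, which is at most $r\sqrt d$ in the setting of [1]. We can identify this dependence. Consider all $n\ge d\ge2$ and all distributions in $\mathcal P_d(0)$ with $|\langle\theta^*,X\rangle|\le\rho$ almost surely. Let $\Gamma_\alpha(\rho)$ be the infimum of the numbers Γ such that, in each of these cases, with probability at least $1/2$, every θ satisfying (1) has $\mathcal E(\theta)\le\Gamma\sqrt{d\log(en/d)/n}$.

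**Corollary 1.** *For $\alpha\in(0,1)$, as $\rho\to\infty$,*
$$\log\Gamma_\alpha(\rho)=\frac12\Big(\frac1\alpha-1\Big)\rho+O(\log\rho).$$

Hence no refinement of the analysis in [1, Theorem 5] can give such a guarantee with a constant that is subexponential in the margin. We now turn to imbalanced classes, the application for which $\alpha<1$ was proposed.

## V. Class Imbalance

Call a distribution in $\mathcal P_d(\infty)$ *π-imbalanced* if
$$0.999\pi\le\mathbb P[Y=-1]\le\pi\qquad\text{and}\qquad R^*\le0.002\pi.$$
The minority class is then rare but almost perfectly identifiable. The *recall* of θ is $\mathbb P[\langle\theta,X\rangle<0\mid Y=-1]$.

**Corollary 2.** *Let $\alpha\in(0,1)$, $d\ge2$ and $\pi\in(0,1/4]$. If*
$$C\,\frac d\pi\log\frac1\pi\ \le\ n\ \le\ c\,\frac d{\pi^{1/\alpha}},$$
*then there is a π-imbalanced distribution for which each of the following holds with probability at least $0.99$.*

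1. *Every $\theta\in\Theta_\alpha(S_n)$ has recall below $0.01$.*
2. *Every minimizer of the empirical log-loss over a ball containing $w$ has recall above $0.99$.*

*Conversely, let $n\ge Cd/\pi^{1/\alpha}$. Then, for every π-imbalanced distribution, with probability at least $0.99$, every θ satisfying (1) has recall above $0.99$.*

The range of $n$ is nonempty for all small π. At its upper end, the expected number of minority examples is of order $d\,\pi^{1-1/\alpha}$, which is arbitrarily many per dimension. They are still outweighed by about $d$ unlikely labels. This worst-case statement is compatible with the experiments in [1]. It shows that the gains observed there cannot be made into a general guarantee, even for a correct model.

## VI. Conclusions

We determined the worst-case rate in the asymptotic optimality theorem of [1] for every $\alpha<1$. The rate is $(d/n)^{\alpha\gamma}$, it is attained by empirical minimization over any ball containing $\theta^*$, and neither monotone penalties nor early stopping improve it. As usual for uniform lower bounds, the hard distribution depends on $n$, and we have not optimized the constants. We leave open the exact tail for δ below the range of Theorem 1(b), and we do not claim that the logarithm in Proposition 1 is necessary.

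## Appendix

### A. α-Loss in Logit Units

*Proof of Lemma 1.* Differentiation gives $\psi(z)=\alpha\,\sigma(\alpha z)^{1-1/\alpha}\sigma(-\alpha z)$, which is decreasing when $\alpha<1$. Substituting $\sigma(z)=e^{z/2}/(2\cosh(z/2))$ gives the stated formula, and hence $\psi(z)\asymp e^{(1/2-\alpha)|z|-z/2}$. For $\alpha<1$, the estimates for φ follow from $\phi(z)=\int_z^\infty\psi$. ∎

### B. A Lower Bound for Regularized α-Loss

#### 1) The construction

Fix $V=\log999$ and $L=10^6$. We use $k\le d/2$ blocks of two coordinates each and write $m=n/k$. For $j\le k$, set $w_{2j-1}=U$ and $w_{2j}=-V$, and set all other coordinates of $w$ to zero. Block $j$ has three atoms.

| Atom | Feature vector | Mass | True logit |
|---|---|---|---|
| $A_j$ | $e_{2j-1}$ | $\mu_A/k$ | $U$ |
| $B_j$ | $s(e_{2j-1}+e_{2j})$ | $\mu_B/k$ | $s(U-V)$ |
| $T_j$ | $\tau e_{2j}$ | $p/k$ | $-\tau V$ |

Here $s\in(0,1]$ and $\mu_A+\mu_B+p=1$. The logits at $A_j$ and $B_j$ will always be at least 1. For a parameter $\zeta\in(0,1]$, we take
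$$\tau=\zeta^{1/(2+\kappa)},\qquad p=\tfrac14\zeta^{\kappa/(2+\kappa)},$$
which means $\tau=1$ and $p=\zeta/4$ when $\kappa=\infty$. Thus $p\tau^2=\zeta/4$ and $p\tau=\zeta^\gamma/4$.

This distribution lies in $\mathcal P_d(\kappa)$. Indeed, $|2\eta-1|\ge\tanh(1/2)>1/4$ at $A_j$ and $B_j$, while $|2\eta-1|=\tanh(\tau V/2)\ge\tau/2$ at $T_j$. The probability in Definition 1 therefore vanishes for $t\le\tau/2$. If $\tau/2<t<1/4$, then κ is finite and this probability is at most $p\le\tau^\kappa\le(4t)^\kappa$.

If $\theta_{2j}\ge0$ for at least half of the blocks, then
$$\mathcal E(\theta)\ge p\tau/4=\zeta^\gamma/16.\tag{3}$$

Fix a block. Let $N_A^\pm,N_B^\pm,N_T^\pm$ count its examples by atom and label, and let $D=N_T^--N_T^+$. We have $\mathbb E[\tau D]\le mp\tau^2V/2$ and $\operatorname{Var}(\tau D)\le mp\tau^2$. By Chebyshev's inequality, with probability at least $1-1/L$,
$$\tau D\le Vm\zeta+\sqrt{Lm\zeta}.\tag{4}$$
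The same bound holds if only $n-1$ examples are drawn. Define
$$F(t)=s\psi(st)\big(N_B^+-e^{st}N_B^-\big),\qquad H(t)=\psi(t)\big(e^tN_A^--N_A^+\big).$$
We call the block *trapped* if, for some $t>0$,
$$\tau\psi(0)D<F(t)<H(t).\tag{5}$$

**Lemma 2.** *Let $\alpha<1$. If block $j$ is trapped, then $\theta_{2j}\ge0$ for every $\theta\in\Theta_\alpha(S_n)$. The inequality is strict for minimizers over $\mathbb B_d(r)$ with $r>0$.*

*Proof.* Write $(v_1,v_2)=(\theta_{2j-1},\theta_{2j})/\alpha$. These coordinates enter $n\hat R_\alpha$ only through the total loss $J(v_1,v_2)$ of the examples in block $j$. The function $J$ is convex. All its second partial derivatives are nonnegative, because $\phi''\ge0$ and the features are nonnegative. By Lemma 1 and (5),
$$\partial_1J(t,0)=H(t)-F(t)>0,\qquad\partial_2J(t,0)=\tau\psi(0)D-F(t)<0.$$
Consequently,
$$\partial_1J>0\ \text{ on }\{v_1\ge t,\ v_2\ge0\},\qquad\partial_2J<0\ \text{ on }\{v_1\le t,\ v_2\le0\}.\tag{6}$$

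Consider a penalized minimizer and suppose that $v_2<0$. If $v_1\le t$, then (6) gives $J(v_1,0)<J(v_1,v_2)$. If $v_1>t$, convexity gives
$$J(v_1,v_2)\ge J(t,0)+(v_1-t)\,\partial_1J(t,0)+v_2\,\partial_2J(t,0)>J(t,0).$$
In both cases, moving to $(\min\{v_1,t\},0)$ strictly lowers the risk and increases no coordinate in absolute value. This contradicts minimality.

For a minimizer over a ball, suppose that $v_2=0$. The last display forces $v_1\le t$, so $\partial_2J<0$. But the gradient at such a minimizer is a multiple of θ, so this partial derivative must vanish, a contradiction.

Finally, a curve as in Definition 2 starts in the closed quadrant $\{v_1\le t,\ v_2\ge0\}$. By (6) and continuity, $v_1$ cannot increase near any point of the side $v_1=t$, and $v_2$ cannot decrease near any point of the side $v_2=0$. Hence the curve never leaves the quadrant. ∎

#### 2) Proof of Theorem 1(a)

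Take $k=\lfloor d/2\rfloor$, so that $2n/d\le m\le3n/d$. Choose
$$s=1,\qquad\mu_B=e^{-V}L^{-2},\qquad\mu_A=1-\mu_B-p\ge\tfrac12,\qquad\sigma(-U)=L/m.$$
For large $m$ we have $V+1\le U\le\log m$, which gives the bound on $\|w\|$. In a given block, each of the following five events fails with probability at most $1/L$ once $m$ is large.

- $N_A^-\ge1$. The failure probability is at most $e^{-L/2}$.
- $N_B^-=0$. Indeed, $\mathbb EN_B^-=m\mu_B\sigma(V-U)\le m\mu_Be^V\sigma(-U)=1/L$.
- $N_B^++N_B^-\ge\mu_Bm/2$, by Chebyshev's inequality.
- The block contains at most $2m$ examples, by Chebyshev's inequality.
- Inequality (4) holds.

Suppose that all five hold, and take $t=\log(3m)$. By Lemma 1, for some $c_0>0$,
$$H(t)-F(t)\ge\psi(t)(3m-2m)>0,\qquad F(t)\ge\psi(t)\mu_Bm/2\ge c_0m^{1-\alpha}.$$
If $\zeta\le c_1m^{-\alpha}$, then (4) and $m^{1-\alpha}\ge1$ give
$$\tau\psi(0)D\le\psi(0)\big(Vc_1+\sqrt{Lc_1}\big)m^{1-\alpha}<c_0m^{1-\alpha},$$
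provided that $c_1\in(0,1]$ is small enough. So each block is trapped with probability at least $1-10^{-5}$. By Markov's inequality, for every $\zeta\le c_1m^{-\alpha}$,
$$\mathbb P[\text{at least }0.999k\text{ blocks are trapped}]\ge0.99.\tag{7}$$
Take $\zeta=c_1m^{-\alpha}$ and apply Lemma 2 and (3). ∎

#### 3) Proof of Theorem 1(b)

Let $\zeta_1=n^{-\alpha}\delta^{\alpha-1}$ and $\delta_0=e^{-V-1}/64$. If $\delta>\delta_0$ or $\zeta_1\le(d/n)^\alpha$, then $\Delta\lesssim(d/n)^\alpha$ and part (a) suffices. It remains to prove a lower bound of order $\zeta_1^\gamma$ for $\delta\le\delta_0$.

Take $k=1$ and
$$\mu_A=\tfrac14,\qquad\mu_B=\tfrac34-p\ge\tfrac12,\qquad\sigma(-U)=\frac{16\delta}n,\qquad s=\frac1{U-V}.$$
The logit at $B_1$ is 1. We have $e^U\asymp n/\delta$, and the hypothesis on δ gives $U\asymp\log n$. Put $t_0=U-V-1>0$, so that $st_0=1-s$.

One example contributes to $N_B^+-e^{1-s}N_B^-$ a random variable that is bounded by $e$ in absolute value and has mean
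$$\mu_B\,\sigma(1)(1-e^{-s})\ge s/8.$$
Consider the event that a sample of size $n-1$ contains no copy of $(A_1,-1)$, satisfies (4), and has $N_B^+-e^{1-s}N_B^-\ge ns/20$. Since $ns^2\gtrsim n/\log^2n$, Chebyshev's inequality shows that, for large $n$, this event has probability at least $1-4\delta-2/L\ge1/2$.

A given example equals $(A_1,-1)$ with probability $4\delta/n$. Summing over its $n$ possible positions, we find that with probability at least $2\delta$ there is exactly one such example and the other $n-1$ form the event above.

In that case Lemma 1 gives
$$F(t_0)\gtrsim ns^2\gtrsim n\zeta_1,\qquad H(t_0)\ge\psi(-t_0)\big(1-ne^{-t_0}\big)\gtrsim(n/\delta)^{1-\alpha}=n\zeta_1.$$
Here we used $\zeta_1\le(\log n)^{-2}$ and $ne^{-t_0}\le32e^{V+1}\delta\le1/2$. Choose $c_2>0$ so that both quantities are at least $2c_2n\zeta_1$.

The function $H(t)=\psi(-t)-N_A^+\psi(t)$ is increasing. The function $F$ is continuous and satisfies $F(t)\le sn\psi(st)$, which tends to zero. Hence some $t>t_0$ has $F(t)=c_2n\zeta_1<H(t)$.

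Finally, take $\zeta=c_3\zeta_1$. Since $n\zeta_1\ge1$, inequality (4) gives $\tau\psi(0)D<c_2n\zeta_1$ when $c_3$ is small. The block is trapped, and Lemma 2 and (3) complete the proof. ∎

### C. Matching Upper Bounds

Write $P$ and $P_n$ for the population and empirical means, and $f(x)=\langle v,x\rangle$ with $v=\theta/\alpha$. Let
$$b_v(x)=(2\eta(x)-1)^2\,\mathbf 1\{\operatorname{sign}f(x)\ne\operatorname{sign}u(x)\}.$$
For finite κ, splitting according to whether $|2\eta-1|<t$ gives $\mathcal E(\theta)\le t(4t)^\kappa+Pb_v/t$. Taking $t=(Pb_v)^{1/(2+\kappa)}/4$ yields
$$\mathcal E(\theta)\le5\,(Pb_v)^\gamma.\tag{8}$$
This inequality is immediate when $\kappa=\infty$ or $Pb_v=0$. It therefore suffices to bound $Pb_v$.

#### 1) A localized deviation inequality

The next lemma is a standard consequence of localization [14]. We include its proof because the dependence on the envelope is what removes the logarithm from Theorem 2.

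**Lemma 3.** *Let $g_v(x,y)$ be jointly Borel and, for each $(x,y)$, a monotone function of $\langle v,x\rangle$. Suppose that $|g_v|\le G\le1$ pointwise and $Pg_v^2\le B_0Pg_v$ for all $v\in\mathbb R^d$, where $B_0\ge1$. Then, for $z\ge1$, with probability at least $1-e^{-z}$, all $v$ satisfy*
$$P_ng_v\ge\frac12Pg_v-C(B_0)\,\frac{d\log(e+nPG^2/d)+z}{n}.$$

*Proof.* The subgraphs of the class have VC dimension at most $d$. To see this, suppose that $d+1$ points $(x_i,y_i,t_i)$ are shattered. For suitable $x_i'=\pm x_i$, the predicate $t_i<g_v(x_i,y_i)$ is nondecreasing in $\langle v,x_i'\rangle$. Choose a nontrivial relation $\sum\lambda_ix_i'=0$. Let $v$ pick out $\{i:\lambda_i>0\}$ and let $v'$ pick out its complement. Then $\sum\lambda_i\langle v-v',x_i'\rangle>0$, a contradiction.

By [13, Theorem 2.6.7], for every probability measure $Q$ and $\epsilon\in(0,1)$, the class has an $L_2(Q)$ cover of radius $\epsilon\|G\|_{L_2(Q)}$ and size $(A/\epsilon)^{2d}$, where $A\ge e$ is absolute. Consider a subclass with $\sup Pg_v^2\le\nu\le PG^2$, and let $Z$ be the supremum of $|P_ng_v-Pg_v|$ over it. The maximal inequality [15, Corollary 5.1] and Talagrand's inequality [16] state that, with absolute constants,
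$$\mathbb EZ\lesssim\sqrt{\frac{\nu d\ell}n}+\frac{d\ell}n,\qquad\mathbb P\left[Z>2\,\mathbb EZ+C\left(\sqrt{\frac{\nu z'}n}+\frac{z'}n\right)\right]\le e^{-z'},$$
where $\ell=\log\big(A\sqrt{PG^2/\nu}\big)$ and $z'>0$.

Let $r_0=C(B_0)\big(d\log(e+nPG^2/d)+z\big)/n$ and $r_i=2^ir_0$. Apply these inequalities to the subclass $\{Pg_v\le r_i\}$, with $\nu=\min\{B_0r_i,PG^2\}$ and $z'=z+i+1$. Since $r_i\ge d/n$, we have $\ell\lesssim\log(e+nPG^2/d)$. If $C(B_0)$ is large, then with probability at least $1-e^{-z}$ the $i$th supremum is at most $r_i/4$ for all $i\ge0$. For each $v$, the least $i$ with $Pg_v\le r_i$ gives the claim. ∎

#### 2) Proof of Theorem 2

We allow total failure probability $4\delta$, since replacing δ by $\delta/4$ changes Δ by at most a constant factor.

**Step 1: Multiplicative truncation.** By Lemma 1, there are constants $c_4,C_4$ such that, for both labels $y$,
$$c_4e^{-\alpha|u|}\le\sigma(yu)\phi(yu)\le C_4e^{-\alpha|u|}.\tag{9}$$
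Set $M=2+C_4/c_4$ and $\xi=\min\{|f-u|,1\}$, and define
$$g_v(x,y)=\min\{\phi(yf),\,M\phi(yu)\}-\phi(yu).$$
We claim that
$$\mathbb E[g_v\mid x]\gtrsim e^{-\alpha|u|}\xi^2,\qquad\mathbb E[g_v^2\mid x]\lesssim e^{(1-\alpha)|u|}\,\mathbb E[g_v\mid x].\tag{10}$$

If the truncation is active for one of the labels, then (9) gives
$$\mathbb E[g_v\mid x]\ge\big((M-1)c_4-C_4\big)e^{-\alpha|u|}=c_4e^{-\alpha|u|}.$$
Otherwise, the identity $\psi(t)=\sigma(-t)\omega(t)$ gives
$$\mathbb E[g_v\mid x]=\int_u^f\omega(t)\big(\sigma(t)-\sigma(u)\big)\,dt.$$
The integrand has the sign of $t-u$. For $|t-u|\le1$, we have $\omega(t)\asymp e^{(1-\alpha)|u|}$ and $|\sigma(t)-\sigma(u)|\asymp e^{-|u|}|t-u|$. This proves the first part of (10).

Since $\psi\asymp\phi$, the function $\log\phi$ is Lipschitz. Together with $|g_v|\le M\phi(yu)$, this gives $|g_v|\lesssim\phi(yu)\xi$. By (9), $\mathbb E[g_v^2\mid x]\lesssim e^{(1-\alpha)|u|}e^{-\alpha|u|}\xi^2$, which proves the second part.

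**Step 2: Moderate logits.** Let $K=\lfloor\log(n/d)\rfloor$. For $0\le j\le K$, put $I_j=\mathbf 1\{j\le|u|<j+1\}$ and $W_j=Ce^{(1-\alpha)j}$, with $C$ so large that $G_j=M\phi(yu)I_j/W_j\le1$.

By (10), the class $\{g_vI_j/W_j\}$ satisfies the assumptions of Lemma 3 with envelope $G_j$ and $B_0\lesssim1$. By (9), $PG_j^2\le PG_j\lesssim e^{-j}$. Hence
$$\log(e+nPG_j^2/d)\lesssim1+K-j.$$
Apply Lemma 3 with $z=1+\log(1/\delta)+K-j$, multiply by $W_j$, and sum over $j$. The failure probabilities add up to at most δ, and the error terms add up to a constant multiple of
$$\sum_{j=0}^Ke^{(1-\alpha)j}\,\frac{d(1+K-j)+\log(1/\delta)}n\lesssim\Big(\frac nd\Big)^{1-\alpha}\frac{d+\log(1/\delta)}n\lesssim\Delta.$$
Writing $I=\sum_jI_j$, we obtain, for all $v$,
$$P_n[g_vI]\ge\tfrac12P[g_vI]-C\Delta.\tag{11}$$

**Step 3: Large logits.** With probability at least $1-\delta$, no example has $Y_iu(X_i)<-\log(n/\delta)$. Since $g_v\ge-\phi(yu)$, we then have $P_n[g_v(1-I)]\ge-P_nZ$ for all $v$, where
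$$Z=\phi(yu)\,\mathbf 1\{|u|\ge\log(n/d),\ yu\ge-\log(n/\delta)\}.$$
For a fixed $q\ge1$, Lemma 1 gives
$$\mathbb E[Z^q\mid x]\lesssim(d/n)^{q\alpha}+e^{(q(1-\alpha)-1)|u|}\,\mathbf 1\{\log(n/d)\le|u|\le\log(n/\delta)\}.$$
We use this with the exponents $1$, $2$ and $q=2/(1-\alpha)$:
$$PZ\lesssim(d/n)^\alpha,\qquad PZ^2\lesssim(n/d)^{1-2\alpha}+(n/\delta)^{1-2\alpha},\qquad PZ^q\lesssim n/\delta.$$
Rosenthal's inequality [18] bounds the $L_q$ norm of $n(P_nZ-PZ)$ by $C_q\big[(nPZ^2)^{1/2}+(nPZ^q)^{1/q}\big]$. By Markov's inequality, with probability at least $1-\delta$,
$$P_nZ-PZ\lesssim n^{-\alpha}\delta^{(\alpha-1)/2}\left(d^{\alpha-1/2}+\delta^{\alpha-1/2}+\delta^{(\alpha-1)/2}\right)\lesssim\Delta.$$
The last step uses $d^{\alpha-1/2}\le d^{\alpha/2}$, $\delta^{\alpha-1/2}\le\delta^{(\alpha-1)/2}$ and $2d^{\alpha/2}\delta^{(\alpha-1)/2}\le d^\alpha+\delta^{\alpha-1}$. Thus, for all $v$,
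$$P_n[g_v(1-I)]\ge-C\Delta.\tag{12}$$

**Step 4: Errors at confident points.** The truncated loss charges little for errors where $|u|$ is large, so we recover part of what was discarded. Choose $u_0>0$ with $M\phi(u_0)\le\phi(0)/2$, and let $h_v=\mathbf 1\{yu\ge u_0,\ yf\le0\}$. Then, pointwise,
$$\phi(yf)-\phi(yu)\ge g_v+\tfrac12\phi(0)\,h_v.\tag{13}$$
Apply Lemma 3 to $\{h_v\}$ with $G=B_0=1$, and use $(d/n)\log(en/d)\lesssim(d/n)^\alpha$. With probability at least $1-\delta$, all $v$ satisfy
$$P_nh_v\ge\tfrac12Ph_v-C\Delta.\tag{14}$$

**Step 5: Conclusion.** If θ satisfies (1), the empirical mean of the left side of (13) is nonpositive. Combining (11)–(14) gives
$$P[g_vI]+Ph_v\lesssim\Delta.$$
We may assume that $K+1\ge u_0$, since otherwise $\Delta\gtrsim1$ and the theorem is trivial.

Consider $x$ at which the signs of $f$ and $u$ differ. If $|u|\ge u_0$, then $\mathbb E[h_v\mid x]\ge1/2$. If $|u|<u_0$, then $I=1$ and $\xi\ge\min\{|u|,1\}\ge|2\eta-1|$, so (10) gives $\mathbb E[g_vI\mid x]\gtrsim b_v(x)$. Both conditional expectations are nonnegative everywhere. Therefore $Pb_v\lesssim\Delta$, and (8) completes the proof. ∎

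#### 3) Proof of Proposition 1

For $\alpha\ge1$, Lemma 1 gives $\omega(t)\le2\alpha e^{(1-\alpha)|t|}\le2\alpha$. Let $\lambda=1/(4\alpha)$ and $\chi=e^{-\lambda\phi}$, which is increasing with values in $(0,1)$. Define
$$\Lambda_u(f)=\sum_{y=\pm1}\sigma(yu)\,\frac{\chi(yf)}{\chi(yu)}.$$
Then $\Lambda_u(u)=1$ and $\Lambda_u(f)=\Lambda_{-u}(-f)$. Differentiation gives
$$-\Lambda_u'(t)=\lambda\,\sigma(-u)\,\psi(-t)\,\frac{\chi(-t)}{\chi(-u)}\left[1-\exp\Big(u-t+\lambda\int_u^t\omega\Big)\right].$$
For $t\ge u$, the bracket is at least $1-e^{-(t-u)/2}\ge0$. If $u\le0$ and $\max\{u,-1\}\le t\le0$, the factor before the bracket is bounded below by a positive constant. Integrating and using the symmetry, we get $\Lambda_u(f)\le1$ always, and $\Lambda_u(f)\le1-c\min\{u^2,1\}$ when $uf\le0$. Hence $\Lambda_u(f)\le1-c\,b_v(x)$. Also $\sum_y\sigma(yu)/\chi(yu)\lesssim1$, since $\phi(z)\le\phi(0)+2\alpha\max\{-z,0\}$.

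Condition on $X_1,\dots,X_n$ and let $N=\lceil n/d\rceil$. Partition $\mathbb R^d$ according to the values of $\lfloor N\chi(\pm\langle v,X_i\rangle)\rfloor$ and $\operatorname{sign}\langle v,X_i\rangle$ for all $i$. These values are determined by the position of $v$ relative to at most $2nN$ hyperplanes. The number of cells is therefore at most $(4enN/d)^d\le e^{Cd\log(en/d)}$.

Choose a representative $v'$ of each cell and put
$$\Pi_{v'}=\prod_{i=1}^n\frac{\chi(Y_i\langle v',X_i\rangle)+1/N}{\chi(Y_iu(X_i))}.$$
Its conditional expectation is at most $\exp(Cd-cnP_nb_{v'})$. If the cell contains a point $v=\theta/\alpha$ with θ satisfying (1), then $\Pi_{v'}\ge1$ and $P_nb_v=P_nb_{v'}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all such $v$ satisfy
$$P_nb_v\lesssim\frac{d\log(en/d)+\log(1/\delta)}n.$$
Lemma 3 with $G=B_0=1$ transfers this bound to $Pb_v$ with probability at least $1-\delta/2$. Now apply (8). ∎

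#### 4) Proof of Corollary 1

For the upper bound, repeat the proof of Theorem 2 with $\delta=1/8$ and $K=\lfloor\rho/\alpha\rfloor$. Then $I=1$ almost surely, so Step 3 is not needed. In Step 2, bound each logarithm by $\log(e+n/d)$. This gives
$$Pb_v\lesssim e^{(1/\alpha-1)\rho}\,\frac{d\log(en/d)}n.$$
By (8), $\Gamma_\alpha(\rho)\lesssim e^{(1/\alpha-1)\rho/2}$.

For the lower bound, use the distribution of Theorem 1(a) with $d=2$, $\kappa=0$ and $n=\lfloor e^{\rho/\alpha}\rfloor$. Its logits are at most $U\le\log n\le\rho/\alpha$ in absolute value. With probability at least $0.99$, every minimizer over a ball containing $\theta^*$ has excess error at least $cn^{-\alpha/2}$. Hence
$$\Gamma_\alpha(\rho)\gtrsim\frac{n^{(1-\alpha)/2}}{\sqrt{\log n}}\gtrsim\frac{e^{(1/\alpha-1)\rho/2}}{\sqrt\rho}.\qquad∎$$

### D. Class Imbalance

*Proof of Corollary 2.* Use the construction of Theorem 1(a) with $\kappa=\infty$ and $\zeta=4\pi$, so that $\tau=1$ and $p=\pi$. The upper bound on $n$ ensures that $\zeta\le c_1m^{-\alpha}$, so (7) applies.

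Since $\sigma(-V)=0.001$, the atoms $T_j$ together carry mass $0.999\pi$ with label $-1$ and mass $0.001\pi$ with label $+1$. By the lower bound on $n$, the mass with label $-1$ on all other atoms is at most
$$\sigma(-U)+\mu_B\,\sigma(V-U)\le2L/m\le0.001\pi.$$
The distribution is therefore π-imbalanced.

On the event in (7), Lemma 2 shows that every $\theta\in\Theta_\alpha(S_n)$ correctly labels minority mass at most $0.001\pi$ on the atoms $T_j$ and at most $0.001\pi$ elsewhere. Its recall is at most $0.002/0.999<0.01$.

For the remaining claims, note that under any π-imbalanced distribution, $\mathcal E(\theta)\le0.005\pi$ implies total error at most $0.007\pi$, and hence recall above $0.99$. Take $\kappa=\infty$ and $\delta=0.01$. Proposition 1 gives this excess error for log-loss once $n\ge C(d/\pi)\log(1/\pi)$, and Theorem 2 gives it for α-loss once $n\ge Cd/\pi^{1/\alpha}$. ∎
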